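# Learning Stochastic Finite Automata from a Few Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert for a distribution lists strings in the order of their first occurrence in a random sample, and never repeats one. We show that $\Theta(1/\varepsilon^2)$ experts are necessary and sufficient for learning to total variation distance $\varepsilon$, whatever the size of the target. First, for every discrete distribution, $n$ examples from each of $k$ experts can be turned into $kn$ strings that differ from an independent sample in an expected fraction at most $12/\sqrt k$ of their positions. Second, the minimax error for deterministic automata with $d$ states over an alphabet $X$ is $\Theta(\min\{1,\ 1/\sqrt k+\sqrt{d|X|\log d/(kn)}\})$. Third, a class of stochastic finite automata, deterministic or not, that is closed under residuals is learnable in polynomial time from $O(1/\varepsilon^2)$ experts if and only if it is learnable in polynomial time from independent samples.

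**Keywords:** grammatical inference, learning from experts, deduplicated data, polynomial learning, stochastic finite automata.

## 1 Introduction and Related work

Stochastic automata are normally learned from a *multisample*, a sequence of independent strings in which probable strings occur many times. State merging methods compare frequencies [CO94, RST95]. They learn deterministic automata with distinguishable states in polynomial time [CT04]. Spectral methods factorise a matrix of frequencies [HKZ12]. Some restriction on the target appears necessary for efficiency, since automata can encode noisy parities [K&al94].

De la Higuera [Hig98] asked what can be learned when the repetitions are withheld, as they would be by a human informant. He called such a source an *expert*. He gave algorithms that converge in the limit for deterministic automata satisfying conditions called left infinity and order-distinguishability. He closed with three questions: whether the conditions can be weakened, when a polynomial amount of data suffices, and what is gained from several experts.

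With enough experts there is no difficulty, because their first examples form a multisample. But this uses as many experts as the learner needs strings. The real question is whether a fixed panel of experts can replace a sample of any size. We prove that it can.

- **Repetitions can be restored** (Theorem 1). For any distribution, the lists of $k$ experts can be converted into a multisample of the same total size, up to a fraction $O(1/\sqrt k)$ of wrong strings. This order is optimal.
- **No extra data is needed** (Theorem 2). All deterministic automata with $d$ states can be learned from $O(1/\varepsilon^2)$ experts giving $O(d|X|\log d)$ examples each. Both the number of experts and the total number of examples are optimal up to constants.
- **Polynomial time is preserved** (Theorem 3). Any polynomial multisample learner for a class closed under residuals can be used as a black box to learn from $O(1/\varepsilon^2)$ experts. It need not tolerate errors in its input, and the automata need not be deterministic.

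These results answer the second and third questions of [Hig98] for learning in total variation, with neither left infinity nor order-distinguishability.

An expert's list is also known as a size-biased order [Gne23] or a Plackett-Luce ranking. Minimax rates for such rankings are known for finitely many items with log-weights in $[-B,B]$, with constants that deteriorate exponentially in $B$ [HOX14, SRU20]. No infinite language meets these assumptions. Proposition 2 gives a $1/\sqrt k$ rate in $\ell_1$ without them. A related model of human lists is fitted by maximum likelihood in [J&al13].

Several of our tools are borrowed. Combining the weights of the items already drawn with the next draw goes back to Des Raj [Raj56], where the weights are known. The case $n=\infty$ of Lemma 2(3) is a form of the mean position formula for move-to-front lists [McC65]. The comparison with exponential variables is the classical argument for "new better than used" laws [BP75]. Estimating a low-rank probability matrix from sparse counts by spectral projection is well studied for independent samples [H&al16].

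Section 2 gives definitions and two lemmas. Section 3 restores the repetitions and derives the minimax rate. Section 4 proves the polynomial-time equivalence.

## 2 Preliminaries

Let $X$ be a finite alphabet with $|X|\ge2$, and let $\lambda$ be the empty string. For a distribution $p$ on $X^*$ write $P(w)=p(wX^*)$. If $P(w)>0$, the *residual* $p_w$ is the distribution $p_w(y)=p(wy)/P(w)$. Errors are measured by $\mathrm{TV}(p,p')=\frac12\sum_x|p(x)-p'(x)|$.

A *stochastic finite automaton* (sfa) starts in a random state. At each step it either stops, or emits a letter and moves to a state, with probabilities depending on the current state. We assume that it stops almost surely. It is *deterministic* (an sdfa) if the initial state is fixed and the state and letter determine the next state. If $p$ is generated by an sfa with $d$ states, the Hankel matrix $(p(uy))_{u,y}$ has rank at most $d$, as one sees by summing over the state reached after $u$.

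An *expert* for $p$ draws an infinite stream of independent strings from $p$ and lists its distinct values in order of first occurrence. The list ends if the support is finite. The *rank* $\rho(x)\ge1$ is the position of $x$ in the list. Different experts are independent. We use three standard facts.

- **(E1)** Given the first $i$ examples, forming a set $S$, the rest of the list is distributed as a new list with $S$ deleted. In particular the next example is $x\notin S$ with probability $p(x)/(1-p(S))$.
- **(E2)** The examples lying in a fixed set $L$ of positive probability form the list of an expert for $p(\cdot\mid L)$.
- **(E3)** The list is distributed as the increasing order of independent exponential variables with rates $p(x)$. Multiplying all rates by a constant does not change its law.

The following procedure inserts repetitions into a list according to weights $f\ge0$.

```
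Algorithm restore
input : a list x_1, x_2, ..., weights f, an integer m
output: m strings
i ← 0
repeat m times
    draw ξ uniformly in [0,1)
    if ξ < f(x_1)+...+f(x_j) for some j ≤ i
        then output x_j for the least such j
    else if x_{i+1} exists then i ← i+1; output x_i
    else output λ
```

**Lemma 1**

1. Let $f$ be fixed and let the list come from an expert for $p$. At a step where $S=\{x_1,\dots,x_i\}$, let $\nu$ be the law of the output given $x_1,\dots,x_i$ and the earlier $\xi$'s. Then $\mathrm{TV}(\nu,p)\le\sum_{x\in S}|f(x)-p(x)|$. In particular, for $f=p$ the output is a multisample of $p$.
2. For any fixed list, two runs with weights $f,f'$ and the same $\xi$'s differ with probability at most $m^3\|f-f'\|_\infty$.

*Proof*

1. If $f(S)\ge1$, then $\nu$ is carried by $S$ and $\nu\le f$, and we use $\mathrm{TV}=\sum(\nu-p)_+$. If $f(S)<1=p(S)$, then $\nu\ge f$ on $S$, and we use $\mathrm{TV}=\sum(p-\nu)_+$. Otherwise $\nu=f$ on $S$, and by (E1) $\nu$ is proportional to $p$ outside $S$. Then $2\,\mathrm{TV}=\sum_S|f-p|+|f(S)-p(S)|$.

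2. The runs agree unless one of the $m$ numbers $\xi$ falls between the $j$-th partial sums of $f$ and $f'$ for some $j\le m$. Each such interval has length at most $m\|f-f'\|_\infty$. ◇

The next lemma relates probabilities to ranks. For $p(x)>0$ put $r(x)=\mathbb E\rho(x)$, which is at most $1/p(x)$. For $n\in\{1,2,\dots,\infty\}$ put $\pi_n(x)=1-e^{-n/r(x)}$.

**Lemma 2**

Let $p(x)>0$ and $R=\min(\rho(x),n)$.

1. $\Pr(\rho(x)\le i)\le i/r(x)$ for every integer $i\ge0$.
2. $R$ is dominated in the convex order by an exponential variable of the same mean, and $\mathbb ER\ge r(x)\pi_n(x)$.
3. If $Z\sim p$ is independent of the list, then $\Pr\big(\rho(x)\le\min(n,\rho(Z))\big)=p(x)\,\mathbb ER$.
4. $\sum_x p(x)\big(p(x)r(x)\big)^{-1/2}\le2$, the sum being over the support.

*Proof*

Deleting other strings from a list can only lower the rank of $x$. So (E1) gives
$$\Pr(\rho(x)>t+t')\le\Pr(\rho(x)>t)\Pr(\rho(x)>t')\tag{1}$$
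for integers $t,t'\ge0$, and hence for all reals $t,t'\ge0$. The same inequality holds for $R$, since its left side vanishes when $t+t'\ge n$.

1. For $i\ge1$, (1) gives $r(x)\le i\sum_{l\ge0}\Pr(\rho(x)>li)\le i/\Pr(\rho(x)\le i)$.

2. Let $\varphi(t)=\mathbb E(R-t)_+$. Integrating (1) for $R$ over $t'$ gives $\varphi(t)\le\Pr(R>t)\,\mathbb ER=-\varphi'(t)\,\mathbb ER$ almost everywhere. Hence $\varphi(t)\le \mathbb ER\cdot e^{-t/\mathbb ER}$. The right side is the corresponding function for the exponential variable, which proves the convex domination. Applied to $\rho(x)$ itself, this gives $\mathbb E(\rho(x)-n)_+\le r(x)e^{-n/r(x)}$, and the bound on $\mathbb ER$ follows.

3. Suppose the first $i-1$ examples form a set $S$ not containing $x$. The probability that the next example is $x$ and that $Z\notin S$ is $\frac{p(x)}{1-p(S)}(1-p(S))=p(x)$. Summing over $i\le n$ gives $p(x)\sum_{i\le n}\Pr(\rho(x)\ge i)$.

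4. Let $\mu(x)$ be the total probability of $x$ and the strings listed after it. By part 3, $\mathbb E\mu(x)=p(x)r(x)$. The intervals $(\mu(x)-p(x),\mu(x)]$ are disjoint subsets of $(0,1]$, so $\sum_xp(x)\mu(x)^{-1/2}\le\int_0^1t^{-1/2}dt=2$. Take expectations and apply Jensen's inequality. ◇

## 3 Learning the probabilities

We begin with an example that limits what $k$ experts can do, even when the automaton is strongly connected and known up to its initial state.

Take two states $q,q'$. From both, the letter $a$ leads to $q$ and the letter $b$ to $q'$, the two letters being equally likely. The stopping probability is $1/2$ in $q$ and $1/2+\theta$ in $q'$. Let $p$ and $p'$ be the distributions generated from $q$ and $q'$.

**Proposition 1**

Let $\theta=1/(8\sqrt k)$. Given the complete lists of $k$ experts, any learner has expected error at least $1/(32\sqrt k)$ on one of $p,p'$. The same holds for estimating the probability of $\lambda$.

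*Proof*

We have $p'(\lambda)=(1+2\theta)p(\lambda)$ and $p'(x)=(1-2\theta)p(x)$ for $x\ne\lambda$. So $\mathrm{TV}(p,p')=p'(\lambda)-p(\lambda)=\theta$. By (E3), the two lists arise from exponential variables that differ only in the rate of $\lambda$, by the factor $t=(1+2\theta)/(1-2\theta)$.

The Kullback-Leibler divergence for one expert is therefore at most $t-1-\ln t\le(t-1)^2/2\le15\theta^2$. By Pinsker's inequality the two laws of the $k$ lists are within $1/2$ in total variation. The two expected errors thus add up to at least $\theta/2$. ◇

We now match this bound for every distribution. Lemma 2(3) expresses $p(x)$ as a ratio of two observable means, and a second expert can supply $Z$. Take $h$ pairs of experts. In pair $j$, let $\rho_j$ be the rank function of the first expert and $Z_j$ the first example of the second. Define
$$f(x)=\frac{\big|\{j\le h:\ \rho_j(x)\le\min(n,\rho_j(Z_j))\}\big|}{\sum_{j\le h}\min(\rho_j(x),n)}.\tag{2}$$
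This depends only on the first $n$ examples of each expert, and it vanishes on unseen strings.

**Proposition 2**

For every $p$, every $n\le\infty$ and every $h\ge4$,
$$\sum_x\sqrt{\pi_n(x)}\;\mathbb E|f(x)-p(x)|\le\frac{2+\sqrt3}{\sqrt{h-3}}.$$
For complete lists the left side is $\mathbb E\|f-p\|_1$.

*Proof*

Fix $x$ in the support and let $a=p(x)\,\mathbb E\min(\rho(x),n)$. Let $A$ and $B$ be the numerator and denominator of (2), each divided by its expectation. By Lemma 2(3), $f(x)/p(x)=A/B$ and $\mathbb E(A-1)^2\le1/(ha)$.

The convex order is preserved by independent sums. By Lemma 2(2), $B$ is therefore dominated by $\Gamma/h$, where $\Gamma$ is a sum of $h$ independent standard exponential variables. Hence
$$\mathbb EB^{-2}\le\frac{h^2}{(h-1)(h-2)}\le\frac h{h-3}.$$
Since $\mathbb EB^{-1}\ge1$, we also have $\mathbb E(B^{-1}-1)^2\le3/(h-3)$. Write $A/B-1=(A-1)B^{-1}+(B^{-1}-1)$. The Cauchy-Schwarz inequality gives
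$$\mathbb E|f(x)-p(x)|\le p(x)\,\frac{a^{-1/2}+\sqrt3}{\sqrt{h-3}}.$$
By Lemma 2(2), $a\ge\pi_n(x)p(x)r(x)$. Multiply by $\sqrt{\pi_n(x)}\le 1$, sum over $x$, and apply Lemma 2(4). ◇

Strings that seldom reach the first $n$ positions are poorly estimated. But *restore* only uses the weights of strings that it has already met, and this compensates.

**Theorem 1**

There is a polynomial algorithm that reads at most $n$ examples from each of $k$ experts and outputs strings $Y_1,\dots,Y_{kn}$ with the following property. For every distribution $p$, they can be coupled with a multisample $Z_1,\dots,Z_{kn}$ of $p$ so that
$$\frac1{kn}\,\mathbb E\,|\{i:Y_i\ne Z_i\}|\le\frac{12}{\sqrt k}.$$
For $n\ge1024$, no algorithm achieves a bound below $1/(64\sqrt k)$.

*Proof*

For $j=1,\dots,k$, run *restore* for $n$ steps on the list of expert $j$, with weights $f_j$. For $j\le8$ take $f_j=0$. For $j\ge9$ compute $f_j$ by (2) from $h=\lfloor(j-1)/2\rfloor$ pairs of earlier experts.

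Let $\nu_i$ be the law of $Y_i$ given the past. The past consists of the lists of the earlier experts, the examples consumed from the current expert, and all earlier random choices. Using fresh randomness, set $Z_i=Y_i$ with probability $\min(1,p(Y_i)/\nu_i(Y_i))$. Otherwise draw $Z_i$ proportionally to $(p-\nu_i)_+$. Given the past, $Z_i$ has law $p$. So the $Z_i$ form a multisample, and $\Pr(Y_i\ne Z_i)=\mathbb E\,\mathrm{TV}(\nu_i,p)$.

After $i$ steps of run $j$, at most $i$ examples have been consumed. Also $f_j$ is independent of expert $j$. By Lemmas 1(1) and 2(1), the expected fraction of disagreements in run $j$ is at most
$$\sum_x\mathbb E|f_j(x)-p(x)|\cdot\frac1n\sum_{i=0}^{n-1}\min\Big(1,\frac i{r(x)}\Big).$$
With $u=n/r(x)$, the last factor is at most $u^{-1}\int_0^u\min(1,t)\,dt$. This equals $u/2$ for $u\le1$ and $1-1/(2u)$ for $u\ge1$. In both cases it is at most $1-e^{-u}=\pi_n(x)\le\sqrt{\pi_n(x)}$.

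For $j\ge9$ we have $h-3\ge(j-8)/2$, so Proposition 2 bounds the fraction by $5.3/\sqrt{j-8}$. The average over all runs is at most $(8+10.6\sqrt k)/k$. This is below $12/\sqrt k$ for $k\ge144$, and for smaller $k$ the claim is trivial.

Finally, suppose an algorithm achieves a bound $\beta$. The frequency of $\lambda$ in its output estimates $p(\lambda)$ with expected error at most $\beta+1/(2\sqrt{kn})$. Proposition 1 gives the lower bound. ◇

**Corollary 1**

Let $\mathcal D$ be a class of distributions for which the sets $\{x:p(x)>p'(x)\}$, with $p,p'\in\mathcal D$, have VC dimension at most $D\ge1$. Then $\mathcal D$ can be learned from $k$ experts giving $n$ examples each, with expected error $O\big(1/\sqrt k+\sqrt{D/(kn)}\big)$.

*Proof*

We use Yatracos' minimum distance estimate [DL01]. Let $\|\cdot\|_{\mathcal D}$ be the largest discrepancy on the sets above. Between members of $\mathcal D$ it equals TV. Let $\mu_Y,\mu_Z$ be the empirical measures of the sequences in Theorem 1. Choose $\hat p\in\mathcal D$ minimising $\|\hat p-\mu_Y\|_{\mathcal D}$ to within $1/k$. Then $\mathrm{TV}(\hat p,p)\le2\|p-\mu_Y\|_{\mathcal D}+1/k$.

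The VC inequality gives $\mathbb E\|p-\mu_Z\|_{\mathcal D}=O(\sqrt{D/(kn)})$ [DL01]. Theorem 1 gives $\mathbb E\|\mu_Y-\mu_Z\|_{\mathcal D}\le12/\sqrt k$. ◇

For sdfa this is the exact rate. No assumption on lengths or on small probabilities is needed.

**Theorem 2**

Let $d\ge128$. The minimax expected error for learning sdfa with at most $d$ states, from $k$ experts giving $n$ examples each, is within absolute constant factors of
$$\min\Big\{1,\ \frac1{\sqrt k}+\sqrt{\frac{d\,|X|\log d}{kn}}\Big\}.$$

*Proof*

*Upper bound.* Let $a=2d(|X|+1)$. With the initial state numbered first, there are at most $(d+1)^a$ ways to choose the transitions and the zero probabilities of a pair of sdfa. Fix such a choice. It determines the set $\{p>p'\}$ outside the common support. On the common support, $\ln p(x)-\ln p'(x)$ is a linear form in at most $a$ log-probabilities, with coefficients determined by $x$.

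By Sauer's lemma, a shattered set of size $D\ge a$ satisfies $2^D\le(d+1)^a(eD/a)^a$. So $D=O(a\log d)$, and Corollary 1 applies.

*Lower bound.* Proposition 1 gives the term $1/\sqrt k$. For the other term let $0,1\in X$ and $\ell=\lfloor\log_2(d/8)\rfloor\ge4$. Take a full $|X|$-ary tree with $\lfloor d/2\rfloor$ internal states. It has $g\ge d|X|/5$ exits, and we choose the probabilities so that all exits are equally likely.

Exit $i$ carries a mask $\kappa_i\in\{0,1\}^\ell$. After this exit the automaton does three things.

- It emits a uniform $y\in\{0,1\}^\ell$.
- It emits a bit equal to $\langle\kappa_i,y\rangle\bmod 2$ with probability $1/2+\theta$, where $\theta=\frac1{16}\min(1,\sqrt{\ell g/(kn)})$.
- It enters a last state, which emits zeros and stops with probability $\gamma=1/(4kn^2)$ at each step.

The states after the tree are the last state and the pairs (remaining part of a mask, current parity). They are shared by all exits, and there are at most $2^{\ell+2}\le d/2$ of them.

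The distance between two such automata is $\theta$ times the fraction of exits with different masks. Their Kullback-Leibler divergence is at most $\frac12\cdot4\theta^2/(\frac14-\theta^2)\le9\theta^2$. At most $2^g2^{\ell g/2}\le2^{3\ell g/4}$ assignments of masks differ from a given one on at most half the exits. A greedy choice therefore gives at least $2^{\ell g/4}$ automata at mutual distance at least $\theta/2$.

By Fano's inequality, a test based on $kn$ independent strings misidentifies a uniformly chosen one of them with probability at least
$$1-\frac{9kn\theta^2+\ln2}{(\ell g/4)\ln2}\ge\frac34.$$
Every string has probability at most $\gamma$. So, except with probability $kn^2\gamma=1/4$, no expert's stream repeats a string within its first $n$ draws. A test based on the experts therefore fails with probability at least $1/2$. Rounding a learner's answer to the nearest automaton shows that its worst expected error is at least $\theta/8$. ◇

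## 4 Learning the structure

The learner of Corollary 1 searches through all structures. An efficient learner cannot simply be run on the output of Theorem 1, because it may need much more precision than $1/\sqrt k$.

*Example.* Give half of the mass to a noisy parity with a secret of $\ell$ bits. Give the other half to $\ell$ pairs of extra strings. The strings of pair $i$ have probabilities $(1\pm\ell^{-2})/(4\ell)$, in an order fixed by the $i$-th secret bit. A multisample of polynomial size reveals the secret. But by the calculation of Proposition 1, the lists of $k$ experts are within divergence $O(k/\ell^3)$ of those obtained with equal probabilities in each pair. A few experts thus leave the learner facing the parity problem.

Here the hint is lost on passing to a residual. The following condition excludes this.

**Definition 1**

A class $(\mathcal C_s)_{s\ge2}$ is *hereditary* if every $p\in\mathcal C_s$ is generated by an sfa with at most $s$ states over at most $s$ letters, has expected length at most $s-1$, and has all its residuals in $\mathcal C_s$.

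For an sdfa, taking a residual changes the initial state. For an sfa, it changes the initial distribution.

**Definition 2**

A class is *polynomially learnable* from a source of data if an algorithm, given $s$ and $\varepsilon$, reads polynomially many strings in $s$ and $1/\varepsilon$, and outputs an sfa with expected error at most $\varepsilon$ for every $p\in\mathcal C_s$. Its time must be polynomial in $s$, $1/\varepsilon$ and the total length of the strings read.

Operations on real numbers have unit cost. By imposing a time limit and a default answer, we may assume that a learner returns an sfa on every input.

**Theorem 3**

For a hereditary class the following are equivalent.

1. It is polynomially learnable from multisamples.
2. It is polynomially learnable from $1+\lceil(26/\varepsilon)^2\rceil$ experts.
3. It is polynomially learnable from polynomially many experts.

If one of the learners outputs sdfa, the others can be made to do so.

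The main step is to show that a single expert provides true multisamples of most sufficiently deep residuals. We cut the unseen strings as $uvy$, with many improbable choices for $u$ and for $v$. On a suitable stretch of the list, almost no repetition has yet been suppressed. Because the Hankel matrix has low rank, this stretch already determines most residuals $p_{uv}$ in the supremum norm. That is enough to restore the repetitions further down the list.

A *tree* is a finite, possibly empty, prefix-closed set $T$. Its *frontier* $F(T)$ consists of the strings outside $T$ whose proper prefixes all lie in $T$. The frontier is prefix-free and has $1+(|X|-1)|T|$ elements. The singletons of $T$ and the sets $wX^*$, $w\in F(T)$, partition $X^*$.

For a finite prefix-free set $U$, the procedure $\mathit{grow}(U,N)$ reads $N$ more examples. It forms the tree of all prefixes of the strings $y$ such that $uy$ is among these examples for some $u\in U$. It returns the frontier of this tree.

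**Lemma 3**

Let $p\in\mathcal C_s$ for a hereditary class. Condition on the examples read so far, and suppose none lies in $UX^*$. Let $V=\mathit{grow}(U,N)$. Then no example read lies in $UVX^*$, and for every $\gamma>0$,
$$\mathbb E|V|\le s^2N,\qquad\Pr\big(\exists v\in V:\ p(UvX^*)>\gamma\big)\le\frac s\gamma\,e^{-\gamma N}.$$

*Proof*

The first assertion holds by construction. An example that enlarges the tree has the form $uvy$, with $v$ in the current frontier. All of $uvX^*$ was unseen, so given $u$ and $v$ the string $y$ has law $p_{uv}$. The tree gains $|y|+1$ elements, which is at most $s$ in expectation. Hence $\mathbb E|V|\le1+(s-1)sN\le s^2N$.

Next, $\sum_{v\in X^*}p(UvX^*)=\sum_{u\in U}P(u)\,\mathbb E_{p_u}(|y|+1)\le s$. So at most $s/\gamma$ strings $v$ have $p(UvX^*)>\gamma$. Such a $v$ lies in $V$ only if all $N$ examples miss $UvX^*$. By (E1) this has probability at most $(1-\gamma)^N$. ◇

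The same argument with $U=\{\lambda\}$ shows that the first $n$ examples have expected total length at most $sn^2$.

Below, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_i$ the $i$-th singular value. Matrices have finitely many rows and square-summable entries.

For a matrix $A$ with finitely many nonzero columns, $\mathit{smooth}(A,M)$ denotes $A\Pi$. Here $\Pi$ is an orthogonal projection of rank at most $M^2$, supported on these columns, with $\|A(I-\Pi)\|\le\sigma_{M^2+1}(A)+1$. An approximate singular value decomposition provides $\Pi$ in polynomial time.

**Lemma 4**

Let $H$ have rank at most $s$, and let $A$ and $C$ agree on a set $G$ of rows. Then
$$\|(\mathit{smooth}(A,M)-H)_G\|_F\le(M+2\sqrt s)\,\|C-H\|+\sqrt s\,\Big(\frac{\|H\|_F+\|A-C\|_F}{M}+1\Big).$$

*Proof*

Put $\Delta=C-H$. Since $A=(H+A-C)+\Delta$, Weyl's inequality gives
$$\sigma_{M^2+1}(A)\le(\|H\|_F+\|A-C\|_F)/M+\|\Delta\|.$$
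On the rows $G$ we have $A_G\Pi-H_G=\Delta_G\Pi-H_G(I-\Pi)$. The first term has rank at most $M^2$, so its Frobenius norm is at most $M\|\Delta\|$. The matrix $H_G(I-\Pi)$ has rank at most $s$ and equals $(A_G-\Delta_G)(I-\Pi)$. Its Frobenius norm is therefore at most $\sqrt s\,(\sigma_{M^2+1}(A)+1+\|\Delta\|)$. ◇

We can now give the algorithm. It takes an integer $z\ge\max(s,m)$ and uses
$$M=z^{12},\quad N=M^{19},\quad K=z^3N,\quad n_1=M^{28},\quad n_2=z^3K^2.$$
The exponents have not been optimised. If the list ends early, the algorithm uses the examples that exist.

```
Algorithm split
input : one expert, integers m and z
output: a tree T and, for each w in F(T), a sequence Y^w of m strings

U ← grow({λ}, N);  V ← grow(U, N)
if |U| > K or |V| > K then return T = ∅ and an arbitrary Y^λ
W ← UV;  T ← the proper prefixes of strings in W      (so F(T) = W)

read |T| + n2 more examples; keep the first n2 that lie in WX*
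using only the first n1 kept examples, for u in U, v in V, y in X*:
    A(u,(v,y)) ← 1 if uvy is one of them, else 0
    B(u,v)     ← 1 if uv is a prefix of one of them, else 0
A' ← smooth(A, M);  B' ← smooth(B, M)

for each w = uv in W do
    f_w(y) ← A'(u,(v,y)) / B'(u,v), clipped to [0,1]  (0 if B'(u,v) ≤ 0)
    L_w ← the strings y such that wy was kept, in order
    Y^w ← restore(L_w, f_w, m)
return T and the Y^w
```

The algorithm reads polynomially many examples in $z$ and runs in polynomial time. Its output always satisfies $|T|\le|F(T)|\le K^2$.

**Convergence of the algorithm**

**Proposition 3**

Let $p\in\mathcal C_s$ for a hereditary class, and let $z\ge\max(s,m)$. One can define sequences $Z^w$, for $w\in F(T)$ with $P(w)>0$, such that given $T$ each $Z^w$ is a multisample of $p_w$ of size $m$, and
$$\mathbb E\sum_{w\in F(T)}P(w)\,\mathbf 1[Y^w\ne Z^w]=O(1/z).$$
The implied constant is absolute.

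*Proof*

If the algorithm returns early, let $Z^\lambda$ be an independent multisample. Otherwise condition on the first $2N$ examples. None of them lies in $WX^*$. By (E1) and (E2), the suffixes of all later examples beginning with $w$ form an expert's list for $p_w$. Let $Z^w$ be the result of *restore* on this complete list, with weights $p_w$ and the same $\xi$'s as for $Y^w$. By Lemma 1(1) it is a multisample.

The sum to be bounded never exceeds $1$, so we may discard events of probability $O(1/z)$.

*Step 1: rows and columns are light.* Apply Lemma 3 twice with $\gamma=z/N$, and use Markov's inequality. Except with probability $2/z+2Ne^{-z}=O(1/z)$, we have $|U|,|V|\le K$ and
$$P(u)\le z/N\ \ (u\in U),\qquad p(UvX^*)\le z/N\ \ (v\in V).$$
Fix the first $2N$ examples with these properties. If $p(WX^*)<1/z$ we are done. Otherwise let $p^*=p(\cdot\mid WX^*)$ and $P^*(w)=p^*(wX^*)$, so that $P(w)\le P^*(w)\le zP(w)$ on $W$. The kept examples begin an expert's list for $p^*$. Define
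$$H_A(u,(v,y))=n_1\,p^*(uvy),\qquad H_B(u,v)=n_1P^*(uv).$$

The matrix $H_A$ is a multiple of a submatrix of the Hankel matrix, and the columns of $H_B$ are sums of columns of $H_A$. So both have rank at most $s$. Their row and column sums are at most $n_1z^2/N=z^2M^9$, and by Schur's test so are their operator norms. Hence, for $H=H_A$ and for $H=H_B$,
$$\|H\|_F^2\le z^5M^{18}.\tag{3}$$

*Step 2: the noise is small.* Represent the expert for $p^*$ by its stream, and take an independent Poisson number of draws, with mean $n_1$. Let $C_A$ count the draws equal to $uvy$, and let $C_B$ count those beginning with $uv$. Each of these matrices has independent Poisson entries, with means $H_A$ and $H_B$ respectively. Write $(C,H)$ for either pair.

Latała's theorem [Lat05] states that a matrix $\Delta$ with independent centred entries satisfies
$$\mathbb E\|\Delta\|\le c\Big(\max_i\big(\textstyle\sum_j\mathbb E\Delta_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb E\Delta_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb E\Delta_{ij}^4\big)^{1/4}\Big),$$
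with $c$ absolute. It extends to countably many columns by monotone convergence. A Poisson variable of mean $t$ has variance $t$ and fourth central moment $t+3t^2$. Therefore
$$\mathbb E\|C-H\|\le c\big(2zM^{9/2}+(M^{28}+3z^5M^{18})^{1/4}\big)=O(M^7).\tag{4}$$

*Step 3: few repetitions have been suppressed.* With operations taken entry by entry,
$$\mathbb E\|C-\min(C,1)\|_F^2\le\mathbb E\textstyle\sum C(C-1)=\|H\|_F^2.$$
Let $J$ be the number of distinct strings among the draws. It is the number of draws minus $\sum(C_A-1)_+$. So $\mathbb E|J-n_1|\le\sqrt{n_1}+\|H_A\|_F^2$.

The matrices $\min(C_A,1)$ and $\min(C_B,1)$ are built from the first $J$ examples exactly as $A$ and $B$ are built from the first $n_1$. They differ from $A$ and $B$ in at most $|J-n_1|$ entries each. With (3) this gives
$$\mathbb E\|A-C_A\|_F^2\le6z^5M^{18},\qquad\mathbb E\|B-C_B\|_F^2\le6z^5M^{18}.\tag{5}$$

*Step 4: most residuals are estimated well.* By Markov's inequality, except with probability $O(1/z)$, the two norms in (4) are at most $zM^7$ and the two squared norms in (5) are at most $z^6M^{18}$. Assume this.

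Let $G$ be the set of rows on which both $A=C_A$ and $B=C_B$. The entries are integers, so at most $2z^6M^{18}$ rows lie outside $G$. Each row has $p^*$-mass at most $z^2/N$. These rows therefore have total mass at most $2z^8/M$. On the others, Lemma 4 gives
$$\|(A'-H_A)_G\|_F+\|(B'-H_B)_G\|_F=O(z^4M^8).\tag{6}$$

For $w=uv$ with $P(w)>0$, put $t=n_1P^*(w)$ and
$$e_w=|B'(u,v)-t|+\sup_y|A'(u,(v,y))-t\,p_w(y)|.$$
If $e_w\le t/2$, then $B'(u,v)\ge t/2$ and $|A'(u,(v,y))-B'(u,v)p_w(y)|\le e_w$. Hence $\|f_w-p_w\|_\infty\le2e_w/t$. If $e_w>t/2$, the same bound holds because of the clipping.

By (6) and the Cauchy-Schwarz inequality, the sum of the $e_w$ over the rows of $G$ is $O(Kz^4M^8)=O(z^7M^{27})$. Adding the rows outside $G$, we obtain
$$\sum_wP^*(w)\,\|f_w-p_w\|_\infty\le\frac{2z^8}M+\frac{O(z^7M^{27})}{n_1}=O(z^{-4}).$$

Let $\tilde Y^w$ be the result of *restore* on $L_w$ with the true weights $p_w$ and the same $\xi$'s. The $\xi$'s are independent of the expert, so Lemma 1(2) applies conditionally on its stream. Since $m\le z$, we get
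$$\mathbb E\sum_wP^*(w)\,\mathbf 1[Y^w\ne\tilde Y^w]=O(1/z).$$

*Step 5: the lists are long enough.* After $i$ examples of the expert for $p^*$, call a string *pending* if it is unseen and lies in a set $wX^*$, $w\in W$, containing fewer than $m$ of these examples. Let $g_i$ be the $p^*$-mass of the pending strings. It is nonincreasing in $i$. The next example is pending with conditional probability at least $g_i$, and this happens at most $m|W|$ times in all. Hence $\mathbb Eg_{n_2}\le mK^2/n_2$.

The runs giving $\tilde Y^w$ and $Z^w$ can differ only if $L_w$ has fewer than $m$ entries and some $\xi$ is at least $p_w(L_w)$. The latter event has probability at most $m(1-p_w(L_w))$. Therefore
$$\mathbb E\sum_wP^*(w)\,\mathbf 1[\tilde Y^w\ne Z^w]\le m\,\mathbb Eg_{n_2}\le m^2K^2/n_2\le1/z.$$
Together with Step 4 and $P(w)\le P^*(w)$, this proves the proposition. ◇

*Proof of Theorem 3*

$1\Rightarrow2$. Let $m$ be the sample size of the given learner for error $\varepsilon/4$. Run *split* on the first expert, with $z=O(s+m+1/\varepsilon)$ large enough that the bound in Proposition 3 is at most $\varepsilon/4$. For each $w\in F(T)$ run the learner on $Y^w$, obtaining an automaton with distribution $\hat p_w$.

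By heredity $p_w\in\mathcal C_s$, so on $Z^w$ the learner would have expected error at most $\varepsilon/4$. Hence
$$\mathbb E\sum_wP(w)\,\mathrm{TV}(\hat p_w,p_w)\le\varepsilon/2.\tag{7}$$

The tree $T$ partitions $X^*$ into at most $2K^2$ cells. Apply Theorem 1 to the other $k-1$ experts with $n=K^2$, and give each cell its frequency in the output. A multisample of size $t$ estimates a distribution on $b$ cells with expected error at most $\frac12\sqrt{b/t}$. So the expected error on the cells is at most $13/\sqrt{k-1}\le\varepsilon/2$.

Output the automaton that follows $T$, chooses a cell with its estimated probability, and continues from $w\in F(T)$ with $\hat p_w$. Its error is at most the error on the cells plus the sum in (7). It is deterministic if the automata for the $\hat p_w$ are.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose the learner reaches error $\varepsilon$ with $k$ experts giving $n$ examples each. Draw $k$ multisamples of size $\lceil kn/\varepsilon^2\rceil$. If each contains at least $n$ distinct strings, remove the repetitions and run the learner. Otherwise output the empirical distribution of $\lceil n/\varepsilon^2\rceil$ fresh strings, as a prefix tree automaton.

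The first branch contributes at most $\varepsilon$ to the expected error. If some set of at most $n$ strings has probability at least $1-\varepsilon$, the empirical distribution has expected error at most $2\varepsilon$. If there is no such set, a stream needs at most $n/\varepsilon$ draws in expectation to show $n$ distinct strings. The second branch is then taken with probability at most $\varepsilon$. In either case the expected error is at most $3\varepsilon$, and we rescale $\varepsilon$. ◇

An sdfa is *$\mu$-distinguishable* if the distributions generated from any two distinct states differ by at least $\mu$ on some string.

**Corollary 2**

The $\mu$-distinguishable sdfa with $d$ states and expected length at most $L$ from each state can be learned with expected error $\varepsilon$ from $O(1/\varepsilon^2)$ experts. The time is polynomial in $d$, $|X|$, $L$, $1/\mu$, $1/\varepsilon$ and the length of the data, and the number of examples is polynomial in the first five. Any number of experts that is independent of $\mu$ must be $\Omega(1/\varepsilon^2)$.

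*Proof*

The class is hereditary, with $s\ge\max(d,|X|,L+1,1/\mu)$. Clark and Thollard [CT04] learn it from multisamples, to Kullback-Leibler divergence $\varepsilon$ with probability $1-\delta$, with time and data polynomial in these parameters, $1/\varepsilon$ and $1/\delta$. By Pinsker's inequality it is polynomially learnable in our sense, so Theorem 3 applies. The lower bound is Proposition 1. ◇

## Conclusion

For learning in total variation, withholding repetitions costs an error of order $1/\sqrt k$ when there are $k$ experts. In the worst case this cost cannot be avoided, even for two states, and it does not grow with the target. Above it, sdfa need the same amount of data as with multisamples, up to a constant. A hereditary class is polynomially learnable in one model exactly when it is in the other. One expert suffices for everything below a tree of polynomial size, and the others serve only to weigh that tree.

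Several questions remain. The polynomial in Theorem 3 has a very large degree, and the output automaton is much larger than the target, so a practical reduction is still to be found. Our guarantees concern total variation, and we do not know the corresponding rate for the Kullback-Leibler divergence. It is also open whether Theorem 3 extends to stochastic context-free grammars, whose Hankel matrices can have infinite rank.
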